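# Sharp stability of optimal transport maps under a lower Ricci curvature bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Hölder exponent with which quadratic optimal transport maps depend on the target measure in infinitesimally Hilbertian $\mathrm{MCP}(K,N)$ spaces. This class contains the complete Riemannian manifolds with Ricci curvature bounded below and the $\mathrm{RCD}(K,N)$ spaces. For a source with bounded density, the maps are stable in $L^2$ with respect to $W_1$ with exponent $\min(1/4,1/N)$, up to a logarithm when $N=4$. This exponent is optimal in the class for every $N\ge2$. The proof combines a maximum principle for two excess functions with a volume estimate along the average of two Hamilton–Jacobi flows.

## 1. Introduction and main results

### 1.1. Motivation and setting

**1.1.1. Stability of optimal transport.** Fix a probability measure $\rho$ on a metric space $(X,\mathsf d)$, and let $T_\mu$ be the optimal transport map from $\rho$ to $\mu$ for the cost $c=\frac12\mathsf d^2$. Kitagawa, Letrouit and Mérigot [KLM] proved that on a smooth Riemannian manifold, for targets in a fixed compact set, the Kantorovich potentials are $\frac12$-Hölder in $L^2(\rho)$ with respect to $W_1$. For the maps, their proof gives
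$$\|\mathsf d(T_\mu,T_\nu)\|_{L^2(\rho)}\le C\,W_1(\mu,\nu)^{1/6}.\tag{1.1}$$
They assume that the density of $\rho$ is bounded above and below on a John domain whose boundary has finite area. Their constant depends on the sectional curvature and on the injectivity radius.

They conjectured that these results extend to spaces with synthetic curvature bounds. Han and Zhu [HZ1, HZ2] confirmed this for potentials on $\mathrm{RCD}(K,N)$ spaces, and obtained stability of maps on Alexandrov spaces. Here we find the optimal exponent for maps under a weak form of lower Ricci bound, which we now recall.

**1.1.2. The measure contraction property.** Throughout, $(X,\mathsf d)$ is a complete separable geodesic space with more than one point. The Borel measure $\mathfrak m$ has full support and is finite on bounded sets. We fix $K\le0$ and $N\in[2,\infty)$, and set $\kappa=\sqrt{-K(N-1)}$ and
$$\varsigma_t(\ell)=t\left(\frac{\sinh(t\kappa\ell/(N-1))}{\sinh(\kappa\ell/(N-1))}\right)^{N-1},$$
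with $\varsigma_t(\ell)=t^N$ if $\kappa\ell=0$.

**Definition 1.1** ([Oh]). The space satisfies $\mathrm{MCP}(K,N)$ if the following holds for every $y\in X$ and every Borel set $A$ with $0<\mathfrak m(A)<\infty$. There is a measure $\Pi$ on minimizing geodesics $\gamma:[0,1]\to X$ starting at $y$ such that, with $e_t(\gamma)=\gamma_t$,
$$(e_1)_\#\Pi=\mathfrak m|_A,\qquad (e_t)_\#\big(\varsigma_t(\mathsf d(y,\gamma_1))\,\Pi\big)\le\mathfrak m\quad\text{for }t\in[0,1].\tag{1.2}$$

Such a space satisfies the Bishop–Gromov inequality, and its closed balls are compact [Oh]. It is *infinitesimally Hilbertian* if $W^{1,2}(X,\mathsf d,\mathfrak m)$ is a Hilbert space [Gi]. Every $\mathrm{RCD}(K,N)$ space has both properties [Ra]. In particular, so does every complete Riemannian manifold of dimension at most $N$ with $\mathrm{Ric}\ge K$.

### 1.2. Main result

**Theorem 1.2 (Main result).** *Let $(X,\mathsf d,\mathfrak m)$ be an infinitesimally Hilbertian $\mathrm{MCP}(K,N)$ space and $B\subset X$ a closed ball of radius $R$. Let $\rho\in\mathcal P(B)$ satisfy $\rho\le M_\rho\,\mathfrak m/\mathfrak m(B)$. For each $\mu\in\mathcal P(B)$, the optimal plan from $\rho$ to $\mu$ is unique and is induced by a map $T_\mu$. For $1\le p<\infty$ there is $C=C(K,N,R,M_\rho,p)$ such that, for all $\mu\ne\nu$ in $\mathcal P(B)$ and with $W=W_1(\mu,\nu)$,*
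$$\|\mathsf d(T_\mu,T_\nu)\|_{L^p(\rho)}\le C\begin{cases}W^{1/(2p)}&\text{if }N<2p,\\ \big(W\log(2+1/W)\big)^{1/N}&\text{if }N=2p,\\ W^{1/N}&\text{if }N>2p.\end{cases}\tag{1.3}$$

The theorem needs no lower bound on the density and no regularity of its support. Both exponents are attained, even by sources of the kind considered in [KLM].

**Theorem 1.3 (Sharpness).** *In each case below there are a source $\rho$, uniform on a Lipschitz domain, a constant $c_0>0$, and measures $\mu_n\ne\nu_n$ supported in a fixed compact set with $W_1(\mu_n,\nu_n)\to0$, for which the stated inequality holds.*

(a) *In the Euclidean plane, which is $\mathrm{RCD}(K,N)$ for all $K\le0$ and $N\ge2$,*
$$\|\mathsf d(T_{\mu_n},T_{\nu_n})\|_{L^p(\rho)}\ge c_0\,W_1(\mu_n,\nu_n)^{1/(2p)}\quad\text{for all }p\ge1.$$

(b) *For every real $N\ge3$, in some infinitesimally Hilbertian $\mathrm{MCP}(0,N)$ space,*
$$\|\mathsf d(T_{\mu_n},T_{\nu_n})\|_{L^1(\rho)}\ge c_0\,W_\infty(\mu_n,\nu_n)^{1/N}.$$

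Hence **the optimal $L^2$ exponent in this class is $\min(1/4,1/N)$ for every $N\ge2$.** In particular, (1.1) extends to the class if and only if $N\le6$. For manifolds we obtain the following.

**Corollary 1.4 (Riemannian manifolds).** *Let $X$ be a complete connected Riemannian manifold of dimension $n\ge2$ with $\mathrm{Ric}\ge K$. Then (1.3) holds with $N=n$, and the constant depends on the manifold only through $K$ and $n$. For $n\le3$ this gives $\|\mathsf d(T_\mu,T_\nu)\|_{L^2(\rho)}\le CW_1(\mu,\nu)^{1/4}$. For $n=4$ it gives the same bound up to a logarithm.*

Three questions remain open. We do not know whether the logarithm in (1.3) is needed. Theorem 1.3 does not cover the range $2p<N<3$, which occurs only for $p<3/2$. Finally, within the smaller class of $\mathrm{RCD}(K,N)$ spaces, we prove that the exponent is optimal only when $N\le2p$.

### 1.3. Related works

In Euclidean space, the exponent $1/6$ is due to Delalande and Mérigot [DM], and it was extended to John domains in [LM]. Mérigot [Me] then obtained the optimal exponent $1/4$ for bounded densities, building on [CDM]. Ford [Fo] treated singular sources and perturbations of both marginals. For uniform sources on convex bodies, the optimal exponent with respect to $W_2$ is $1/3$ [OA].

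The works closest to ours are those of Han and Zhu. Besides [HZ1, HZ2], they proved in [HZ3] that the optimal exponent for maps is $1/4$ on each fat sub-Riemannian manifold, including each Riemannian one, and on each step-two Carnot group. These estimates for maps rest on semiconcavity of the cost or on an explicit description of the geodesics. A Ricci bound provides neither. On a fixed smooth manifold of dimension greater than four, the exponent of [HZ3] is larger than that of Corollary 1.4, with a constant depending on the manifold. Our proof also recovers this exponent when the sectional curvature is bounded below (Remark 3.3).

Reducing stability to a bound on the set of points having two distant, almost optimal targets is an idea we take from [Me]; see also [HZ3, Lemma 3.4]. The use of Laplacian comparison and the maximum principle on an excess function goes back to Abresch and Gromoll [AG]. Proposition 2.1 is a quantitative non-branching statement. Non-branching of $\mathrm{RCD}(K,N)$ spaces is a theorem of Deng [De], and optimal maps in essentially non-branching MCP spaces were constructed in [CM]. The spaces in Theorem 1.3(b) are Grushin half-planes, studied in [Ri, DHPW]. Our contribution is the optimal exponent, together with the two estimates that produce it.

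### 1.4. Proof strategy and organization of the paper

In Section 2 we show that if one point is an almost midpoint both of $(x,y_0)$ and of $(x,y_1)$, then $\mathsf d(y_0,y_1)^N$ is bounded by the excess energy of the two broken paths. This is the origin of the exponent $1/N$.

In Section 3 we consider the points that are almost indifferent between two distant groups of targets. Moving them with the average of the two optimal velocities preserves the indifference and compresses volume only by a bounded factor. By Section 2, this motion has a definite energy cost, and Laplacian comparison bounds the total energy available. So the set of such points is small, and Theorem 1.2 follows. Section 4 proves Theorem 1.3.

### 1.5. Notation

We write $\mathsf d_y=\mathsf d(\cdot,y)$. The closed ball concentric with $B$ and of radius $jR$ is $jB$.

For a locally Lipschitz function $u$, $|\nabla u|$ is the minimal weak upper gradient, which is at most the local Lipschitz constant. In an infinitesimally Hilbertian space, polarization of $|\nabla u|^2$ gives a symmetric bilinear form $\nabla u\cdot\nabla v$, defined almost everywhere. It is local and obeys the Leibniz and chain rules [Gi, Section 4.3].

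For $U$ open and $h$ locally bounded, "$\Delta u\le h$ on $U$" means that
$$-\int\nabla u\cdot\nabla\zeta\,d\mathfrak m\le\int h\zeta\,d\mathfrak m$$
for every Lipschitz $\zeta\ge0$ with compact support in $U$.

## 2. A four-point inequality

In Sections 2 and 3, the space satisfies the assumptions of Theorem 1.2. The goal of this section is the following estimate.

**Proposition 2.1.** *If $x,z,y_0,y_1$ lie in a set of diameter at most $D$, then*
$$\mathsf d(y_0,y_1)^N\le C(K,N,D)\sum_{i=0,1}\Big(2\mathsf d(x,z)^2+2\mathsf d(z,y_i)^2-\mathsf d(x,y_i)^2\Big).\tag{2.1}$$

### 2.1. Laplacian comparison

The next lemma is standard. For (iii) we recall the argument of [Gi], to make clear that it requires no non-branching assumption.

**Lemma 2.2.**

(i) *If $\Delta u\le h$ and $\Phi$ is $C^2$ and nondecreasing, then $\Delta\Phi(u)\le\Phi'(u)h+\Phi''(u)|\nabla u|^2$.*

(ii) *If $\Delta u\le h$ and $\Delta v\le h$, then $\Delta\min(u,v)\le h$.*

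(iii) *For $y\in X$, we have $\Delta\frac12\mathsf d_y^2\le N+\kappa\mathsf d_y$ on $X$. On $X\setminus\{y\}$, we have $|\nabla\mathsf d_y|=1$ almost everywhere and $\Delta\mathsf d_y\le(N-1)/\mathsf d_y+\kappa$.*

*Proof.* For (i), use the test function $\Phi'(u)\zeta$. For (ii), let $\theta=\min(1,n(v-u)_+)$. Test the two inequalities with $\theta\zeta$ and $(1-\theta)\zeta$ respectively, and add them. Drop the nonnegative term $\int\zeta\,\nabla(v-u)\cdot\nabla\theta\,d\mathfrak m$ and let $n\to\infty$.

For (iii), let $A$ be a ball containing the support of a test function $\zeta\ge0$, and take $\Pi$ as in (1.2). For $t\in[\frac12,1]$ we have $(e_t)_\#\Pi\le C\mathfrak m$, so the upper gradient inequality holds on this interval along $\Pi$-almost every geodesic. Hence, for Lipschitz $u$,
$$\limsup_{\tau\to0}\int\frac{u(\gamma_1)-u(\gamma_{1-\tau})}{\tau}\,d\Pi\le\lim_{\tau\to0}\frac1\tau\int_{1-\tau}^1\!\int|\nabla u|(\gamma_t)\,\mathsf d_y(\gamma_1)\,d\Pi\,dt=\int_A|\nabla u|\,\mathsf d_y\,d\mathfrak m .$$
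The last equality follows by approximating $|\nabla u|$ in $L^1_{\rm loc}$ by continuous functions.

For $u=\mathsf d_y$, the integral on the left equals $\int_A\mathsf d_y\,d\mathfrak m$ for every $\tau$. Thus $|\nabla\mathsf d_y|=1$ almost everywhere on $A\setminus\{y\}$. Taking $u=\mathsf d_y+\eta\zeta$ and letting $\eta\downarrow0$ then gives
$$\limsup_{\tau\to0}\int\frac{\zeta(\gamma_1)-\zeta(\gamma_{1-\tau})}{\tau}\,d\Pi\le\int\mathsf d_y\,\nabla\mathsf d_y\cdot\nabla\zeta\,d\mathfrak m .$$
By (1.2), $\int\zeta(\gamma_1)\,d\Pi\ge\int\varsigma_{1-\tau}\,\zeta(\gamma_{1-\tau})\,d\Pi$. Since $\partial_t\varsigma_t(\ell)|_{t=1}\le N+\kappa\ell$, the left side is at least $-\int(N+\kappa\mathsf d_y)\zeta\,d\mathfrak m$. This proves the bound for $\frac12\mathsf d_y^2$, and (i) gives the bound for $\mathsf d_y$. ∎

### 2.2. A lower bound for two excess functions

**Lemma 2.3.** *Suppose that $\mathsf d(x,y_0)=\mathsf d(x,y_1)=1$ and $\delta=\mathsf d(y_0,y_1)>0$. Set*
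$$r=\mathsf d_x,\qquad d_i=\mathsf d_{y_i},\qquad s=\tfrac12(d_0+d_1),\qquad E_i=r+d_i-1\ge0 .$$
*There is $c_0=c_0(N,\kappa)>0$ such that*
$$\sqrt{E_0}+\sqrt{E_1}\ \ge\ c_0\,\delta^{N/2}\,s^{-(N-1)/2}\,(1-s)^{N+\kappa}\qquad\text{on }\{s<1\}.$$

*Proof.* The triangle inequality gives $s\ge\delta/2$ and $r\ge1-s$. Fix $\eta>0$ and define, on $\{s<1\}$,
$$\alpha=\sqrt{E_0+\eta},\qquad\beta=\sqrt{E_1+\eta},\qquad S=\alpha+\beta,\qquad F=\log S+\omega(s),$$
where
$$\omega(s)=\frac{N-1}2\log s-(N+\kappa)\log(1-s)-\frac\delta s .$$
We abbreviate
$$k=\omega'(s)=\frac{N-1}{2s}+\frac{N+\kappa}{1-s}+\frac\delta{s^2}>0 .$$
We shall show that the open set
$$\Omega=\{s<1,\ F<\log(c_0\delta^{N/2})\}$$
is empty if $c_0=c_0(N,\kappa)$ is small. Letting $\eta\to0$ then proves the lemma. Below, $C$ depends only on $N$ and $\kappa$, whereas primed constants may depend on all the data, including $\eta$.

*Step 1: bounds on $\Omega$.* Put $c_1=2^{N-1}e^4c_0^2$. Since $\delta/s\le2$, we have on $\overline\Omega$
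$$4\eta\le S^2\le c_1\,\delta\,(1-s)^2.\tag{2.2}$$
If $c_1\le\frac12$, then $S^2\le s$ there. As $|d_0-d_1|=|\alpha^2-\beta^2|\le S^2$, we get
$$\min(d_0,d_1)\ge s-S^2/2\ge s/2 .$$
Together with (2.2), this shows that $\overline\Omega$ is a compact subset of $U=\{s<1\}\setminus\{y_0,y_1\}$. Note that $x\notin U$. Define on $U$
$$\lambda=\frac{N-1}2\Big(\frac1r+\frac1{\min(d_0,d_1)}\Big)+\kappa .$$
On $\Omega$ we then have
$$\lambda\le\frac{N-1}{2s}+\frac{N-1}{2(1-s)}+\kappa+\frac{(N-1)S^2}{2s^2},\qquad \lambda+k+|\omega''(s)|^{1/2}\le\frac C{s(1-s)}.\tag{2.3}$$
In particular, $kS^2\le1$ on $\Omega$ if $c_1$ is small.

*Step 2: the Laplacian of $F$.* By Lemma 2.2(iii), $\Delta E_i\le2\lambda$ and $\Delta s\le2\lambda$ on $U$. Lemma 2.2(i) gives $\Delta\alpha\le(\lambda-|\nabla\alpha|^2)/\alpha$, and likewise for $\beta$. We apply it again to $\log S$ and $\omega(s)$, using the concavity of the logarithm and $|\nabla s|\le1$. This yields $\Delta F\le h$ on $U$, where
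$$\alpha\beta\,h=\lambda-\frac{\beta|\nabla\alpha|^2+\alpha|\nabla\beta|^2}{S}+\alpha\beta\big(2\lambda k+|\omega''(s)|\big).\tag{2.4}$$

*Step 3: the gradients.* Set $P=-\nabla\alpha\cdot\nabla\beta$. The three gradients
$$\nabla r,\qquad\nabla d_0=2\alpha\nabla\alpha-\nabla r,\qquad\nabla d_1=2\beta\nabla\beta-\nabla r$$
have norm one almost everywhere on $U$. Therefore $\nabla r\cdot\nabla\alpha=\alpha|\nabla\alpha|^2$ and $\nabla r\cdot\nabla\beta=\beta|\nabla\beta|^2$. Since $\nabla s=\alpha\nabla\alpha+\beta\nabla\beta-\nabla r$, we obtain
$$\nabla s\cdot\nabla\alpha=-\beta P,\qquad\nabla s\cdot\nabla\beta=-\alpha P,\qquad|\nabla s|^2=1-|\alpha\nabla\alpha-\beta\nabla\beta|^2.\tag{2.5}$$
The last identity is the parallelogram law for $\nabla d_0$ and $\nabla d_1$.

Write $a\simeq b$ if $|a-b|\le C'|\nabla F|$ almost everywhere on $\Omega$. All the functions and gradients involved are bounded on $\overline\Omega$, and $\alpha,\beta\ge\sqrt\eta$. We take the scalar product of
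$$\nabla\alpha+\nabla\beta=-kS\,\nabla s+S\,\nabla F$$
with $\nabla\alpha$, $\nabla\beta$ and $\nabla s$ in turn. By (2.5), this gives
$$|\nabla\alpha|^2\simeq P(1+kS\beta),\qquad|\nabla\beta|^2\simeq P(1+kS\alpha),\qquad P\simeq k|\nabla s|^2 .$$
Inserting the first two relations in the last identity of (2.5), we find $|\nabla s|^2\simeq1-PS^2(1+k\alpha\beta)$. The third relation then gives
$$P\simeq P_0:=\frac{k}{1+kS^2(1+k\alpha\beta)}>0.$$
Since $k\alpha\beta\le kS^2\le1$, we conclude that
$$\frac{\beta|\nabla\alpha|^2+\alpha|\nabla\beta|^2}{S}\simeq P_0\big(1+k(\alpha^2+\beta^2)\big)\ge P_0\ge k-2k^2S^2.\tag{2.6}$$

*Step 4: the maximum principle.* Insert (2.3) and (2.6) in (2.4). The terms $\frac{N-1}{2s}$ in $\lambda$ and $k$ cancel, and almost everywhere on $\Omega$,
$$\alpha\beta\,h\le\kappa-\frac{\frac{N+1}2+\kappa}{1-s}-\frac\delta{s^2}+\frac{CS^2}{s^2(1-s)^2}+C'|\nabla F|.$$
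By (2.2), the fourth term is at most $Cc_1\delta/s^2$. We fix $c_0$ so small that $Cc_1\le1$ as well. Then $\alpha\beta h\le-1+C'|\nabla F|$. By Young's inequality, there are $c',C''>0$ such that
$$h\le-c'+C''|\nabla F|^2\quad\text{almost everywhere on }\Omega .$$

Let $v=\log(c_0\delta^{N/2})-F$ on $\Omega$ and $v=0$ elsewhere. This function is nonnegative and Lipschitz, with compact support in $U$. Testing $\Delta F\le h$ with $v^n$ gives
$$n\int_\Omega v^{n-1}|\nabla F|^2\,d\mathfrak m\le-c'\int_\Omega v^n\,d\mathfrak m+C''\int_\Omega v^n|\nabla F|^2\,d\mathfrak m .$$
For an integer $n>C''\max v$, this forces $\int_\Omega v^n\,d\mathfrak m=0$. Since $\mathfrak m$ has full support, $\Omega$ is empty. ∎

### 2.3. Proof of Proposition 2.1

Write $r=\mathsf d(x,z)$, $d_i=\mathsf d(z,y_i)$ and $L_i=\mathsf d(x,y_i)$. Denote the sum in (2.1) by $\sigma^2$, with $\sigma\ge0$. Its $i$-th term equals
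$$(r-d_i)^2+(r+d_i-L_i)(r+d_i+L_i),$$
so $|r-d_i|\le\sigma$. If $r\le10\sigma$, then $\mathsf d(y_0,y_1)\le22\sigma$, and (2.1) follows because $N\ge2$.

Suppose now that $r>10\sigma$. Then $0\le r+d_i-L_i\le\sigma^2/r$, and hence $|L_i-2r|\le\frac{11}{10}\sigma$. In particular, $L=\min(L_0,L_1)$ lies in $[\frac95r,3r]$. As $r\le L\le L_i$, there is a point $y_i'$ on a minimizing geodesic from $z$ to $y_i$ with $\mathsf d(x,y_i')=L$. The triangle inequality gives
$$\mathsf d(y_i,y_i')\le d_i-(L-r)\le3\sigma,\qquad r+\mathsf d(z,y_i')-L\le r+d_i-L_i\le\frac{3\sigma^2}L .$$
Moreover, $\mathsf d(z,y'_i)\le\frac{11}{10}r\le\frac23L$.

The rescaled space $(X,\mathsf d/L,\mathfrak m)$ satisfies Lemma 2.2(iii) with $\kappa D$ in place of $\kappa$. If $y'_0\ne y_1'$, we apply Lemma 2.3 in this space to $x,y_0',y_1'$ and evaluate at $z$, where $s\le\frac23$. We get
$$\big(\mathsf d(y_0',y_1')/L\big)^N\le C\sigma^2/L^2 .$$
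So in all cases $\mathsf d(y_0',y_1')^N\le CD^{N-2}\sigma^2$. Since $\mathsf d(y_0,y_1)\le\mathsf d(y_0',y_1')+6\sigma$ and $\sigma\le3D$, this proves (2.1). ∎

## 3. Stability of optimal transport maps

We normalize $\mathfrak m(B)=1$. By the Bishop–Gromov inequality, $\mathfrak m(4B)\le C(K,N,R)$.

### 3.1. Proof of Theorem 1.2

For $\psi\in C^0(B)$ and $x,y\in B$, set
$$\psi^c(x)=\min_{y\in B}\big(c(x,y)-\psi(y)\big),\qquad\Gamma_\psi(x,y)=c(x,y)-\psi^c(x)-\psi(y)\ge0 .$$
Let $Z_\psi(\delta,\varepsilon)$ be the set of $x\in B$ for which there are $y_0,y_1\in B$ with
$$\Gamma_\psi(x,y_0)<\varepsilon,\qquad\Gamma_\psi(x,y_1)<\varepsilon,\qquad\delta<\mathsf d(y_0,y_1)<3\delta .$$
This set is relatively open in $B$. The theorem rests on the following estimate, which is proved in Section 3.2.

**Proposition 3.1.** *For all $\psi\in C^0(B)$ and $\delta,\varepsilon>0$,*
$$\mathfrak m\big(Z_\psi(\delta,\varepsilon)\big)\le C(K,N,R)\,\varepsilon\,\delta^{-N}.$$

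*Proof of Theorem 1.2.* By Kantorovich duality [Vi, Theorem 5.10], there is a $2R$-Lipschitz function $\psi_\mu$ on $B$ such that every optimal plan from $\rho$ to $\mu$ is concentrated on the zero set of $\Gamma_\mu:=\Gamma_{\psi_\mu}$. Let $\varepsilon\to0$ in Proposition 3.1, for each rational $\delta>0$. We find that $\Gamma_\mu(x,\cdot)$ has a single zero $T_\mu(x)$ for almost every $x$. This proves the first assertion.

From $\Gamma_\mu(x,T_\mu x)=\Gamma_\nu(x,T_\nu x)=0$ we obtain
$$\int\big(\Gamma_\mu(x,T_\nu x)+\Gamma_\nu(x,T_\mu x)\big)\,d\rho=\int(\psi_\nu-\psi_\mu)\,d(\nu-\mu)\le4RW.\tag{3.1}$$
For $j\ge0$, put $\delta_j=2^{-j}R$ and
$$A_j=\{\delta_j<\mathsf d(T_\mu,T_\nu)\le2\delta_j\},\qquad b_j=\int_{A_j}\Gamma_\mu(x,T_\nu x)\,d\rho .$$
A point of $A_j$ either belongs to $Z_{\psi_\mu}(\delta_j,\varepsilon)$ or satisfies $\Gamma_\mu(x,T_\nu x)\ge\varepsilon$. Hence
$$\rho(A_j)\le C\varepsilon\delta_j^{-N}+b_j/\varepsilon\quad\text{for every }\varepsilon>0 .$$
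Optimizing in $\varepsilon$ gives $\rho(A_j)^2\delta_j^N\le Cb_j$. By (3.1),
$$\sum_{j\ge0}\rho(A_j)^2\,\delta_j^N\le CW .$$
Set $\ell=W^{1/N}$. The Cauchy–Schwarz inequality yields
$$\int\mathsf d(T_\mu,T_\nu)^p\,d\rho\le(2\ell)^p+2^p\sum_{\delta_j>\ell}\rho(A_j)\delta_j^p\le CW^{p/N}+CW^{1/2}\Big(\sum_{\delta_j>\ell}\delta_j^{2p-N}\Big)^{1/2}.$$
The last sum is at most $C$ if $N<2p$, at most $C\log(2+1/W)$ if $N=2p$, and at most $C\ell^{2p-N}$ if $N>2p$. Since $W\le2R$, (1.3) follows. ∎

### 3.2. Proof of Proposition 3.1

In this subsection, constants depend only on $K$, $N$ and $R$.

**3.2.1. Two separated groups of targets.**

**Lemma 3.2.** *Let $Y_0,Y_1\subset B$ be nonempty finite sets at distance at least $\delta>0$ from each other. Let $\psi:Y_0\cup Y_1\to\mathbb R$ and $\phi_i=\min_{y\in Y_i}(c(\cdot,y)-\psi(y))$. Then for every $\varepsilon>0$, the set*
$$A=\{x\in B:\ |\phi_0(x)-\phi_1(x)|\le\varepsilon/2\}$$
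*satisfies $\mathfrak m(A)\le C\varepsilon\delta^{-N}$.*

*Proof.* We may assume that the compact set $A$ is nonempty. For $t\in[0,\frac12]$ and $z\in X$, define
$$g_i(t,z)=\min_{y\in Y_i}\Big(\frac{\mathsf d(z,y)^2}{2(1-t)}-\psi(y)\Big),\qquad g=\frac{g_0+g_1}2,\qquad G=g_0-g_1 .$$
Let $t_0\in(0,\frac12)$, and let $A'\subset A$ be finite and nonempty. Both will be chosen at the end, and no constant depends on them. For $t\in[t_0,\frac12]$, define
$$f(t,z)=\min_{x\in A'}\Big(\frac{\mathsf d(x,z)^2}{2t}-g(0,x)\Big),\qquad E=f+g .$$

*Step 1: lower bounds on $E$.* If $x,y_0,y_1$ attain the minima defining $f,g_0,g_1$ at $(t,z)$, then
$$E(t,z)\ge\frac14\sum_{i=0,1}\Big(\frac{\mathsf d(x,z)^2}{t}+\frac{\mathsf d(z,y_i)^2}{1-t}-\mathsf d(x,y_i)^2\Big)\ge0 .$$
If $z\notin3B$, this gives $E\ge2R^2$. If $z\in3B$ and $t=\frac12$, the sum is the one in Proposition 2.1. Since $\delta\le2R$, there is therefore a constant $c_2>0$ such that
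$$E(t,z)\ge\tau:=c_2\delta^N\qquad\text{whenever }t=\tfrac12\text{ or }z\notin3B.\tag{3.2}$$

*Step 2: evolution equations.* Each of $f,g_0,g_1$ is a minimum of finitely many functions. For almost every $t$, its time derivative and its gradient agree almost everywhere with those of a function attaining the minimum. By Lemma 2.2(iii),
$$\partial_tg_i=\tfrac12|\nabla g_i|^2,\qquad\partial_tf=-\tfrac12|\nabla f|^2 .$$
By bilinearity, $\partial_tG=\nabla g\cdot\nabla G$ and $\partial_tg=\frac12|\nabla g|^2+\frac18|\nabla G|^2$. In terms of $\mathcal D=\partial_t-\nabla g\cdot\nabla$, this gives
$$\mathcal DG=0,\qquad\mathcal DE=\tfrac18|\nabla G|^2-\tfrac12|\nabla E|^2\le\tfrac18|\nabla G|^2.\tag{3.3}$$

*Step 3: an energy bound.* By Lemma 2.2(ii) and (iii), there is a constant $\Lambda$ such that, for all $t\le\frac12$, we have $\Delta g_i\le\Lambda$ and $|\nabla g_i|\le\Lambda$ on the interior of $5B$. Let $\zeta:X\to[0,1]$ be $1/R$-Lipschitz, equal to $1$ on $3B$ and to $0$ outside $4B$. Let $\theta=\max(-2\varepsilon,\min(G,2\varepsilon))$.

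Test $\Delta g_0\le\Lambda$ with $\zeta(2\varepsilon-\theta)$ and $\Delta g_1\le\Lambda$ with $\zeta(2\varepsilon+\theta)$. Adding the two inequalities gives
$$\int_{3B\cap\{|G|<2\varepsilon\}}|\nabla G|^2\,d\mathfrak m\le\int\zeta\,\nabla G\cdot\nabla\theta\,d\mathfrak m\le4\varepsilon\Lambda\int(\zeta+|\nabla\zeta|)\,d\mathfrak m\le C\varepsilon.\tag{3.4}$$

*Step 4: conclusion.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Set
$$w=\chi(G/\varepsilon)\,\chi(2E/\tau),\qquad I(t)=\int w(t,\cdot)\,d\mathfrak m .$$
By (3.2), $w$ vanishes outside $3B$ and $I(\frac12)=0$. The function $w$ is Lipschitz on $[t_0,\frac12]\times X$. Since $E\ge0$, we have $\chi'(2E/\tau)\le0$, so (3.3) gives
$$\mathcal Dw\ge-\frac C\tau\,\mathbf 1_{3B\cap\{|G|<2\varepsilon\}}\,|\nabla G|^2 .$$
Using (3.4) and $\Delta g\le\Lambda$, we get for almost every $t$
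$$I'(t)=\int\mathcal Dw\,d\mathfrak m+\int\nabla g\cdot\nabla w\,d\mathfrak m\ge-\frac{C\varepsilon}\tau-\Lambda I(t).$$
Integrating $(e^{\Lambda t}I)'$ from $t_0$ to $\frac12$ yields $I(t_0)\le C\varepsilon/\tau$.

Now choose $t_0$ so small that, on $A$, $|G(t_0,\cdot)|\le\varepsilon$ and $g(t_0,\cdot)-g(0,\cdot)\le\tau/4$. Then choose $A'$ so dense in $A$ that $f(t_0,\cdot)\le-g(0,\cdot)+\tau/4$ on $A$. With these choices $w(t_0,\cdot)=1$ on $A$, so $\mathfrak m(A)\le I(t_0)\le C\varepsilon\delta^{-N}$. ∎

**3.2.2. End of the proof of Proposition 3.1.** We may assume $\delta\le2R$, since otherwise $Z_\psi(\delta,\varepsilon)$ is empty. Let $\{p_j\}$ be a maximal $\delta/4$-separated subset of $B$. By the Bishop–Gromov inequality, each $p_j$ has at most $C$ of the other points within distance $4\delta$. A greedy coloring therefore splits the indices into at most $C+1$ classes, within which distinct points are more than $4\delta$ apart. For a class $J$, put
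$$Y_0^J=\{y\in B:\ \mathsf d(y,p_j)\le\delta/4\text{ for some }j\in J\},\qquad Y_1^J=\{y\in B:\ \mathsf d(y,Y_0^J)\ge\delta/2\}.$$

The sets $Y_0^J$ cover $B$. If $y_0\in Y_0^J$ and $\delta<\mathsf d(y_0,y_1)<3\delta$, the triangle inequality gives $y_1\in Y_1^J$. So $Z_\psi(\delta,\varepsilon)$ is covered by the sets
$$Z^J=\Big\{x\in B:\ \inf_{y\in Y_i^J}\Gamma_\psi(x,y)<\varepsilon\ \text{ for }i=0,1\Big\}.$$

Suppose that $Z^J$ is nonempty, and choose a dense sequence in each $Y_i^J$. Define $Z^J_n$ like $Z^J$, using only the first $n$ terms of these sequences. The sets $Z_n^J$ increase to $Z^J$. On $Z_n^J$, the functions $\phi_i$ associated with these two finite sets satisfy $0\le\phi_i-\psi^c<\varepsilon$, so $|\phi_0-\phi_1|<\varepsilon$. Lemma 3.2 gives $\mathfrak m(Z_n^J)\le C\varepsilon\delta^{-N}$. We let $n\to\infty$ and sum over $J$. ∎

**Remark 3.3.** The exponent $N$ enters this section only through (3.2). If (2.1) holds on $3B$ with another exponent $q\ge2$, then (1.3) holds with $q$ in place of $N$.

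On a complete manifold with sectional curvature at least $-1$, one can take $q=2$. Indeed, transplant the three geodesics from $z$ to hyperbolic space, keeping their lengths and mutual angles. By Toponogov's theorem, the left side of (2.1) does not decrease and the sum on the right does not increase. In hyperbolic space, the $i$-th term of the sum is at least $4\mathsf d(z,m_i)^2$, where $m_i$ is the midpoint of $x$ and $y_i$. Moreover, $\mathsf d(y_0,y_1)\le C(D)\,\mathsf d(m_0,m_1)$. This gives (2.1) with exponent $2$, and recovers on such manifolds the $L^2$ exponent $1/4$ of [HZ3] in every dimension.

## 4. Sharpness of the exponents

### 4.1. Proof of Theorem 1.3(a)

Three-atom examples of this kind appear in [OA] and [HZ3, Theorem 1.3]. Let $\rho$ be uniform on $(-1,1)^2$, and let $0<\varepsilon<\frac12$. The gradients of the convex functions
$$\max(|x_1|,\varepsilon)\qquad\text{and}\qquad\max(|x_1|,\varepsilon+\varepsilon x_2)$$
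are optimal maps onto measures $\mu$ and $\nu$. Both measures give mass $(1-\varepsilon)/2$ to each of the points $(\pm1,0)$. The remaining mass $\varepsilon$ is at $(0,0)$ for $\mu$ and at $(0,\varepsilon)$ for $\nu$. Thus $W_1(\mu,\nu)\le\varepsilon^2$.

The two maps differ by at least $1$ on the symmetric difference of $\{|x_1|<\varepsilon\}$ and $\{|x_1|<\varepsilon+\varepsilon x_2\}$. This set has $\rho$-measure $\varepsilon/2$, which proves (a). ∎

### 4.2. The Grushin half-planes

Let $N\ge3$ and $a=(N-2)/2\ge\frac12$. Equip $H=(0,\infty)\times\mathbb R$ with the Riemannian metric $du^2+u^{-2a}dv^2$, whose curvature is $-a(a+1)/u^2$. Its completion is $\mathbb G_a=[0,\infty)\times\mathbb R$ [DHPW, Theorem 3.5]. We give it the Lebesgue measure $\mathfrak m=du\,dv$.

The next lemma is due to Rizzi [Ri] for $a=1$; see [AB] for the full Grushin planes. We include a proof for all the values of $a$ that we need.

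**Lemma 4.1.** *The space $(\mathbb G_a,\mathsf d,\mathfrak m)$ is infinitesimally Hilbertian and satisfies $\mathrm{MCP}(0,2a+2)$.*

*Proof.* Weak gradients are local, and $H$ is an open subset of full measure which is a smooth weighted Riemannian manifold. This gives the first assertion.

Along a unit speed geodesic of $H$, the quantity $w=u^{-2a}v'$ is constant, and
$$u'^2+w^2u^{2a}=1,\qquad u''=-aw^2u^{2a-1}.\tag{4.1}$$
So $u$ is concave along geodesics. Each region $\{u\ge\eta\}$ with $\eta>0$ is thus locally convex. It is also complete, simply connected and negatively curved, hence $\mathrm{CAT}(0)$ by the Cartan–Hadamard theorem [BH, Theorem II.4.1]. Consequently, two points of $H$ are joined by a unique Riemannian geodesic, this geodesic is minimizing, and $\mathbb G_a$ is $\mathrm{CAT}(0)$.

Fix $y\in H$. In geodesic polar coordinates centered at $y$, the measure $\mathfrak m=u^a\,d\mathrm{vol}$ has density $\mathcal J=u^aJ$. Here $J''=a(a+1)u^{-2}J$, with $J(0)=0$ and $J'(0)=1$. By (4.1), this equation becomes
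$$u\,\mathcal J''-2a\,u'\mathcal J'+u''\mathcal J=0 .$$
We discard the two directions with $w=0$. Let $\ell(t)=u(0)+tu'(0)$, so that $\ell\ge u>0$ by concavity. Using $uu'''=(2a-1)u'u''$, one checks that $u'(0)u-\ell u'$ solves the equation. It vanishes at $0$, and its derivative is $-\ell u''$. Therefore $\mathcal J'$ is a positive constant times $\ell\,u^{2a-1}$.

For $0<\theta<1$, concavity and positivity give $\ell(\theta t)\ge\theta\ell(t)$ and $u(\theta t)\ge\theta u(t)$. Since $2a-1\ge0$, we get $\mathcal J'(\theta t)\ge\theta^{2a}\mathcal J'(t)$, and so $\mathcal J(\theta t)\ge\theta^{2a+1}\mathcal J(t)$. Denote by $\gamma^{y,z}:[0,1]\to\mathbb G_a$ the geodesic from $y$ to $z$. For every continuous $\zeta\ge0$, we have shown that
$$\theta^{2a+2}\int\zeta(\gamma^{y,z}_\theta)\,d\mathfrak m(z)\le\int\zeta\,d\mathfrak m .$$
In a $\mathrm{CAT}(0)$ space, geodesics depend continuously on their endpoints. By Fatou's lemma, the inequality extends to all $y\in\mathbb G_a$. It implies (1.2) with $K=0$ and $N=2a+2$. ∎

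### 4.3. Proof of Theorem 1.3(b)

Let $h=1/n$. We use three facts about the distance of $\mathbb G_a$.

1. The distance between $(u,v)$ and $(\tilde u,\tilde v)$ is a nondecreasing function of $|v-\tilde v|$. Indeed, the maps $(u,v)\mapsto(u,\theta v+b)$ with $|\theta|\le1$ are $1$-Lipschitz.

2. We have $\mathsf d((0,v),(0,v+h))\ge h^{1/(1+a)}=h^{2/N}$. Indeed, a curve of length $L$ starting from $\{u=0\}$ stays in $\{u\le L\}$, so $v$ changes along it by at most $L^{1+a}$.

3. If $u\in[1,2]$, $\tilde u\in[0,1]$ and $|v-\tilde v|\le h$, then with $C_0=2\cdot4^a$,
$$(u-\tilde u)^2\le\mathsf d\big((u,v),(\tilde u,\tilde v)\big)^2\le(u-\tilde u)^2+C_0h^2.$$
For the upper bound, compute the energy of a path on $[0,1]$ whose first coordinate is affine. Let its second coordinate move at constant speed during $[0,\frac12]$ only, when the first coordinate is at least $\frac12$.

Let $\rho$ be the Lebesgue measure on $(1,2)\times(0,1)$. Put $\tau=8C_0h^2$, with $n$ so large that $\tau\le1$. For $0\le j\le n$, set
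$$y_j=(0,jh),\qquad y_j'=\begin{cases}y_j&\text{if $j$ is even},\\(\tau,jh)&\text{if $j$ is odd}.\end{cases}$$
Let $\mu_n$ give mass $h$ to each $y_j$, except for mass $h/2$ at $y_0$ and $y_n$. Let $\nu_n$ give the same masses to the points $y_j'$. Then $W_\infty(\mu_n,\nu_n)\le\tau$.

By fact 1, the map sending $(u,v)$ to the point $y_j$ with $jh$ nearest to $v$ minimizes the cost pointwise. It pushes $\rho$ to $\mu_n$, so it is $T_{\mu_n}$.

To find $T_{\nu_n}$, consider $F=c(\cdot,y_0')-c(\cdot,y_1')$ on the strip $(1,2)\times(0,h)$. Choose a median $b$ of $F$, and a Borel set $V$ with half the measure of the strip such that
$$\{F<b\}\subset V\subset\{F\le b\}.$$
Send $V$ to $y_0'$ and the rest of the strip to $y_1'$. Extend this map to the other strips by successive reflections in the lines $v=jh$. The resulting map pushes $\rho$ to $\nu_n$. By fact 1, it sends each $x$ to a minimizer of $c(x,y_j')+b\,\mathbf 1_{\{j\text{ odd}\}}$. It is therefore optimal, and equals $T_{\nu_n}$.

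By fact 3,
$$\big|F(u,v)-(\tau u-\tau^2/2)\big|\le\tau/16 .$$
Hence $b\ge\frac{23}{16}\tau-\frac12\tau^2$, while $F\le\frac{21}{16}\tau-\frac12\tau^2$ wherever $u<\frac54$. So on $\{u<\frac54\}$, the map $T_{\nu_n}$ always selects the adjacent target of even index. On half of that set, $T_{\mu_n}$ selects the adjacent target of odd index. By fact 2,
$$\int\mathsf d(T_{\mu_n},T_{\nu_n})\,d\rho\ \ge\ \frac18\,h^{2/N}\ \ge\ \frac18\,(8C_0)^{-1/N}\,W_\infty(\mu_n,\nu_n)^{1/N}.$$
Together with Lemma 4.1, this proves (b). ∎
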